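# RELIABLE SUBDIFFERENTIALS: THE LEAST ONE ON ASPLUND SPACES, AND WHY IT DOES NOT EXTEND TO ALL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the subdifferentials satisfying Penot's axioms, those that turn error bounds into multipliers are exactly the reliable ones. We ask how small they can be. Assuming neither the exact sum rule nor any closedness property, we show that each of them contains the limiting subdifferential of every locally Lipschitzian function. For lower semicontinuous functions on Asplund spaces there is a least reliable subdifferential. We describe it, and it is strictly smaller than the limiting one. In contrast, no reliable subdifferential on the class of all Banach spaces agrees with the limiting subdifferential for all Lipschitzian functions on Asplund spaces.

**Key words.** Asplund space, error bound, limiting subdifferential, multiplier, reliability

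**AMS subject classifications.** 49J52, 49K27, 90C46, 46B26

## 1. Introduction

In [14] Penot studies the problem with tolerance

$$(\mathcal P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in F:=\{x: G(x)\cap C\neq\varnothing\}.$$

Here $f$ is locally Lipschitzian, and $F$, $C$ and the graph of $G:X\rightrightarrows Y$ are closed. He passes from an error bound for $F$ to the existence of multipliers by means of an abstract subdifferential $\partial$. Besides six axioms, he requires $\partial$ to be *reliable*: $0\in\partial f(x)+\partial\ell(x)$ whenever $x$ is a local minimizer of $f+\ell$ and $\ell$ is locally Lipschitzian.

The smaller $\partial$ is, the more the multiplier rule says. The examples in [14, Prop. 3] depend on the class of spaces. They include the limiting subdifferential $\partial_L$ on Asplund spaces and Ioffe's subdifferential $\partial_G$ on all Banach spaces. This suggests two questions. *Is there a least reliable subdifferential? Can the best choice for Asplund spaces be kept when all Banach spaces are admitted?*

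The known minimality theorems, due to Ioffe [6] and to Mordukhovich and Shao [11], assume that the competing subdifferential is *robust*, that is, closed under suitable limits of subgradients at nearby points; see also [16]. Robustness is also assumed in Ioffe's characterization of $\partial_G$ [7], [8]. The axioms of [14] include no such requirement, and they do not even ask that $\partial f(x)$ be closed. We obtain the following answers.

- For locally Lipschitzian functions, every reliable subdifferential contains $\partial_L$. It contains $\partial_G$ on weakly compactly generated (WCG) spaces, and its weak* closure contains $\partial_G$ on any space (Theorem 6).
- For lower semicontinuous functions on Asplund spaces there is a least reliable subdifferential $\partial_\flat$ (Theorem 9). It agrees with $\partial_L$ on locally Lipschitzian functions and on indicator functions, and it is strictly smaller in general.
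- Reliability on $\ell_\infty$ forces subgradients outside $\partial_L$ for a concave Lipschitzian function on some Asplund space (Theorem 10). So the second question has a negative answer.

Borwein and Fitzpatrick [1] showed that sequential and topological limits of subgradients can differ on an Asplund space. Theorem 10 shows that nonsequential limits cannot be avoided by any reliable subdifferential defined on all Banach spaces.

Section 2 contains a transfer lemma, and section 3 relates reliability to problem $(\mathcal P)$. The main construction is in section 4. Sections 5 and 6 answer the two questions, and section 7 gives examples.

## 2. Preliminaries from nonsmooth analysis

Throughout, $\mathcal X$ is a class of Banach spaces that contains $\mathbb R$ and is stable under finite products. The class $\mathcal F$ is either $\mathcal L$, the locally Lipschitzian functions, or $\mathcal S$, the lower semicontinuous functions with values in $\mathbb R\cup\{+\infty\}$. As in [14], *circa-differentiable* means strictly differentiable.

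**Definition 1** (see [14, Def. 1], [13]). *A subdifferential assigns a set $\partial f(\bar x)\subset X^*$ to each $X\in\mathcal X$, $f\in\mathcal F(X)$ and $\bar x\in\operatorname{dom}f$, subject to the following rules.*

(S1) *At a local minimizer, $0\in\partial f(\bar x)$.*

(S2) *On convex functions, $\partial$ is the subdifferential of convex analysis.*

(S3) *Let $f=\lambda h\circ g+d$, with $f,h,d$ in $\mathcal F$ and $\lambda>0$. If $g$ and $d$ are circa-differentiable at $\bar x$ and $g'(\bar x)$ is onto, then $\partial f(\bar x)=\lambda g'(\bar x)^\intercal\partial h(g(\bar x))+d'(\bar x)$.*

(S4) *Let $f(x)=h(g_1(x_1),\dots,g_k(x_k))$, with $g_i\in\mathcal F(X_i)$ and $h$ nondecreasing in each argument, and let $\bar r:=(g_i(\bar x_i))_i$. An element $x^*$ of $\partial f(\bar x)$ has the form $(r_1^*v_1^*,\dots,r_k^*v_k^*)$, with $r^*\in\partial h(\bar r)$ and $v_i^*\in\partial g_i(\bar x_i)$, in each of two cases:*

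- (a) *$h$ is circa-differentiable at $\bar r$, with nonzero partial derivatives;*
- (b) *$h=\max$, the $\bar r_i$ are equal, $g_1,\dots,g_{k-1}$ are circa-differentiable with nonzero derivatives, $g_k\in\mathcal L(X_k)$, and either $\partial g_k(\bar x_k)\neq\varnothing$ or $x_k^*\neq0$.*

(S5) *Let $g$ be circa-differentiable at $\bar x$ with $g'(\bar x)$ onto, and let $\bar y:=g(\bar x)$. Let $f,h$ in $\mathcal F$ satisfy $h\circ g\le f$ and $h(\bar y)=f(\bar x)\in\mathbb R$. Suppose that, whenever $y_n\to\bar y$, $h(y_n)\to h(\bar y)$ and $0<\alpha_n\to0$, there are $x_n\to\bar x$ with $g(x_n)=y_n$ and $f(x_n)\le h(y_n)+\alpha_n$ for infinitely many $n$. Then $g'(\bar x)^\intercal\partial h(\bar y)\subset\partial f(\bar x)$.*

(S6) *If $h$ is the distance $d_S$ to a closed set $S\ni\bar y$, it suffices in* (S5) *to consider sequences $(y_n)$ in $S$.*

A subdifferential is *sundering* if $\partial(f+\ell)(x)\subset\partial f(x)+\partial\ell(x)$ for all $f\in\mathcal F(X)$ and $\ell\in\mathcal L(X)$. By (S1), it is then reliable. For $\mathcal F=\mathcal S$, normal cones are defined through indicator functions, $N(E,x):=\partial\iota_E(x)$, and $x^*\in D^*G(x,y)(y^*)$ means $(x^*,-y^*)\in N(G,(x,y))$.

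Subdifferentials are local [14, section 2]. Hence locally Lipschitzian functions may be taken globally Lipschitzian. Also, if $h$ is Lipschitzian and $g$ is linear, the inequality in (S5) is needed only near $\bar x$: replace $f$ with $\max(f,h\circ g)$.

We call $x^*$ an *$\varepsilon$-subgradient of $f$ at $x$ along a subspace $M$* if $x$ is a local minimizer of $f-x^*+\varepsilon\|\cdot-x\|$ on $x+M$. We omit $M$ when $M=X$. The usual constructions can be expressed as follows [8], [10].

- The Fréchet subdifferential $\partial_Ff(x)$ consists of the $x^*$ that are $\varepsilon$-subgradients at $x$ for all $\varepsilon>0$.
- $\partial_Lf(\bar x)$ consists of the weak* limits of sequences of $\varepsilon_n$-subgradients at points $x_n$, where $\varepsilon_n\to0$, $x_n\to\bar x$ and $f(x_n)\to f(\bar x)$.
- For $f\in\mathcal L(X)$, one has $x^*\in\partial_Gf(\bar x)$ if, for every $\varepsilon>0$ and every finite dimensional $M$, $x^*$ is an $\varepsilon$-subgradient along $M$ at some point of $B(\bar x,\varepsilon)$.

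For $f\in\mathcal L(X)$, the set $\partial_Gf(\bar x)$ is always nonempty [8], and $\partial_Lf(\bar x)$ is nonempty when $X$ is Asplund [10, Cor. 2.25].

A *modulus* is a bounded nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)\to0=\omega(0)$ as $t\to0$. The next lemma moves subgradients from one function to another. It puts no restriction on how slowly $x$ tends to $0$ with $y$.

**Lemma 2.** *Let $\partial$ be a subdifferential, let $f:X\to\mathbb R$ and $h:Y\to\mathbb R$ be Lipschitzian, and let $T:X\to Y$ be linear and continuous. Suppose there are $\rho>0$ and a modulus $\omega$ such that, for all $y\in\rho B_Y$ and $\alpha>0$, some $x$ with $\|x\|\le\omega(\|y\|)$ satisfies*

$$h(y+T\xi)-h(y)\le f(x+\xi)-f(x)+\omega(\|y\|+\|\xi\|)\|\xi\|+\alpha\qquad\forall\xi\in\rho B_X.\tag{1}$$

*Then $T^\intercal\partial h(0)\subset\partial f(0)$.*

*Proof.* Let $\Omega(t):=\int_0^t2\omega(2s)\,ds$. Integrating over the upper half of the interval gives $\Omega(s+t)-\Omega(s)\ge\omega(s+t)t$. Define

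$$k(a,y):=\sup_{\|\xi\|\le\rho}\big[h(y+T\xi)-f(a+\xi)-\Omega(\|y\|+\|\xi\|)\big],$$

$$\Phi(x,a,y):=f(x)+k(a,y)+\Omega(\|y\|+\|x-a\|),\qquad g(x,a,y):=y+T(x-a).$$

The functions $k$ and $\Phi$ are Lipschitzian, and $h\circ g\le\Phi$ near $0$. If $x$ is associated with $(y,\alpha)$, then $g(x,x,y)=y$, and (1) gives $\Phi(x,x,y)\le h(y)+\alpha$. In particular $\Phi(0)=h(0)$.

By (S5), $(T^\intercal u,-T^\intercal u,u)\in\partial\Phi(0)$ for all $u\in\partial h(0)$. The last term of $\Phi$ is circa-differentiable at $0$ with derivative $0$, so (S3) removes it. Then (S4)(a) gives $T^\intercal u\in\partial f(0)$. ∎

**Lemma 3.** *Let $f$ and $h$ be Lipschitzian.*

(a) *For $u\in\partial h(0)$ and every $w$, one has $\langle u,w\rangle\le h^\circ(0;w):=\limsup_{y\to0,\,t\downarrow0}\,(h(y+tw)-h(y))/t$.*

(b) *Let $f(0)=0$ and $\varphi(x,r):=(f(x)-r)^+$, and let $(a,-\lambda)\in\partial\varphi(0)$ with $\lambda>0$. If $a\neq0$ or $\partial f(0)\ne\varnothing$, then $a/\lambda\in\partial f(0)$.*

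*Proof.* (a) Let $\kappa$ be a Lipschitz rate of $h$ and let $c>h^\circ(0;w)$. Apply Lemma 2 with $Tt:=tw$, $x:=0$ and the convex function $t\mapsto\max(ct,-\kappa\|w\|t)$. By (S2), $\langle u,w\rangle\le c$.

(b) By (S3), $(1-\lambda,a)$ is a subgradient of $(r,x)\mapsto\max(r,f(x))$ at $0$. By (S4)(b) and (S2), it equals $(1-\mu,\mu v)$ with $v\in\partial f(0)$. Hence $\mu=\lambda$. ∎

## 3. Multipliers, error bounds, and reliability

The error bound property of [14] at $x\in F$, with constant $\beta>0$, is

$$\text{(EB)}\qquad d_F(x')\le\beta\inf\{d_C(y'):y'\in G(x')\}\quad\text{for all }x'\text{ near }x.$$

**Proposition 4.** *A subdifferential is reliable if and only if $\partial f(x)\neq\varnothing$ for all $X\in\mathcal X$, $f\in\mathcal L(X)$ and $x\in X$. For $\mathcal F=\mathcal S$, these properties are also equivalent to the following one. Whenever* (EB) *holds at a local solution $x$ of a problem $(\mathcal P)$ with $X,Y\in\mathcal X$, and $\kappa>0$ is a Lipschitz rate of $f$ near $x$, one has*

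$$\text{(ML)}\qquad0\in\partial f(x)+D^*G(x,y)(\kappa\beta\,\partial d_C(y))\qquad\forall y\in G(x)\cap C.$$

*Proof.* Reliability, applied to $f+(-f)$, gives nonemptiness.

For the converse we use a performance function, as in [14, Prop. 4]. Let $\ell$ be $\kappa$-Lipschitzian, with $f+\ell\ge0=f(0)+\ell(0)$ on $\rho B_X$. Set

$$h(y):=\inf_{\|x\|\le\rho}\big[f(x)+\|x\|^2+\ell(x-y)\big].$$

Then $h$ is $\kappa$-Lipschitzian and $h(0)=0$. An $\alpha$-minimizer $x$ in this formula satisfies $\|x\|^2\le2\kappa\|y\|+\alpha$. So (S5) applies to $f(x)+\|x\|^2+\ell(z)$ and $g(x,z):=x-z$. Together with (S3) and (S4)(a), it shows that each $u\in\partial h(0)$ satisfies $u\in\partial f(0)$ and $-u\in\partial\ell(0)$.

Now let $\mathcal F=\mathcal S$ and let $\partial$ be reliable. By exact penalization, $x$ is a local minimizer of $f+\kappa d_F$. By (EB), $(x,y)$ is then a local minimizer of

$$(x',y')\mapsto\iota_G(x',y')+f(x')+\kappa\beta d_C(y').$$

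Reliability and (S4)(a) give (ML). Conversely, (ML) for $G=I_X$ and $C=\{x\}$ implies $\partial f(x)\neq\varnothing$. ∎

In particular, in our setting the compatibility assumption of [14, Thm. 11] is not needed.

## 4. A limit form of the Fermat rule

The next theorem produces a subgradient at $\bar x$ from minimality properties at other points. These properties may hold on arbitrarily small balls.

**Theorem 5.** *Let $\partial$ be reliable, let $f\in\mathcal L(X)$, and let $x_n\to\bar x$. Let $(q_n)$ be seminorms on $X$ with $q_n\le K\|\cdot\|$, and suppose that each $x_n$ is a local minimizer of $f+q_n(\cdot-x_n)$. Then some $x^*\in\partial f(\bar x)$ satisfies $x^*\le q:=\limsup_nq_n$.*

We shall build a function $h$ as the minimum of two identical branches. At a given scale, each branch copies the behavior of $f$ near suitable points $x_n$. At larger scales we know nothing about $f$, but one branch bounds the effect of perturbing the other. By symmetry, any subgradient of $h$ will serve.

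*Proof.* We may assume that $\bar x=0$, $f(0)=0$, $K\ge1$, and $f$ is Lipschitzian. Adding $\|\cdot\|/n$ to $q_n$ and enlarging $K$, we find $\delta_n\in\,]0,1/n]$ such that

$$f(x_n+w)-f(x_n)+q_n(w)\ge\|w\|/n\qquad\text{for }\|w\|\le2\delta_n.\tag{2}$$

*Step 1: local models.* Let

$$H_n(\xi):=\inf_{\|w\|\le2\delta_n}\big[f(x_n+w)-f(x_n)+q_n(w-\xi)\big].$$

Then $H_n(0)=0$ and $|H_n(\xi)-H_n(\xi')|\le q_n(\xi-\xi')$.

Suppose $\|\xi\|\le\delta_n/(3Kn)$ and $0<\alpha\le\delta_n/(3n)$. By (2), an $\alpha$-minimizer $w$ satisfies $\|w\|/n\le2K\|\xi\|+\alpha$, so $\|w\|\le\delta_n$. Put $x:=x_n+w$. Using $w+\eta$ in the infimum that defines $H_n(\xi+\eta)$, we get

$$H_n(\xi+\eta)-H_n(\xi)\le f(x+\eta)-f(x)+\alpha\qquad\text{for }\|\eta\|\le\delta_n.\tag{3}$$

Give $Z:=X\times\mathbb R$ the sum norm, and set $A_n(\xi,t):=H_n(\xi)-t$. Each $A_n$ is $K$-Lipschitzian and vanishes at $0$.

*Step 2: gluing.* We use weights that are affine in the logarithm of the norm, a device going back to Ribe [15]. Choose $\rho_m>0$ with

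$$\rho_{m+1}\le e^{-m}\rho_m,\qquad3K(m+1)\rho_m\le\min_{n\le m+1}\delta_n.\tag{4}$$

Let $\chi_n:\,]0,\infty[\,\to[0,1]$ equal $1$ at $\rho_n$ and $0$ at the other $\rho_m$. Let it be affine in $\log s$ on each $[\rho_{m+1},\rho_m]$ and constant on $[\rho_1,\infty[$. Then $\sum_n\chi_n=1$. By (4), there is a modulus $\varepsilon$ such that

$$\sum_n|\chi_n(s)-\chi_n(s')|\le\varepsilon(s)\log(s/s')\qquad\text{for }0<s'\le s.$$

Give $Y:=Z^6$ the maximum norm. Write its elements as $y=(z_{i,j})$, with $i\in\{1,2\}$ and with the second index read modulo $3$. Define

$$h_s(y):=\min_{i=1,2}\sum_n\chi_n(s)A_n(z_{i,n}),\qquad h(y):=h_{\|y\|}(y),\qquad h(0):=0.$$

Each $h_s$ is $K$-Lipschitzian, and both sums are bounded by $K\|y\|$ in absolute value. Since $s'\log(s/s')\le s-s'$, for $s:=\max(\|y\|,\|y'\|)>0$ we have

$$\big|h(y')-h(y)-(h_s(y')-h_s(y))\big|\le K\varepsilon(s)\|y'-y\|.\tag{5}$$

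So $h$ is Lipschitzian. By Proposition 4 there is some $u\in\partial h(0)$. Write $u=((a_{i,j},-\lambda_{i,j}))$.

*Step 3: choice of a component.* If all six components of $w$ equal $(0,1)$, then $h_s(y+tw)=h_s(y)-t$. By (5) and Lemma 3(a), $\sum\lambda_{i,j}\ge1$. Fix $(i,j)$ with $\lambda:=\lambda_{i,j}>0$, and put $a:=a_{i,j}$. Let $T:Z\to Y$ be the injection onto this component.

Let $\eta\in X$ and $c>q(\eta)$. For large $n$, the function $A_n$ is nonincreasing in the direction $(\eta,c)$. Hence, for small $s$, $h_s$ is nonincreasing in the direction $T(\eta,c)$. By (5) and Lemma 3(a), $\langle a,\eta\rangle\le\lambda c$. Thus

$$a/\lambda\le q.\tag{6}$$

*Step 4: transfer.* We check the hypothesis of Lemma 2 for $h$, $T$ and $\varphi(x,r):=(f(x)-r)^+$. For $y=0$, the branch that $T$ does not affect gives $h(T\zeta)\le0\le\varphi(\zeta)$.

Let $\rho_{m+1}<\|y\|\le\rho_m$ with $m\ge3$. Let $n$ be the element of $\{m-1,m,m+1\}$ congruent to $j$ modulo $3$. By (4), Step 1 applies to the $X$-component $\xi$ of $z_{i,j}$ and to any small $\alpha$. It provides a point $x$, and we put $p:=(x,f(x))$. Then $\varphi(p)=0$, and $p\to0$ as $y\to0$, uniformly in $\alpha$. Let $\zeta=(\eta,t)\in Z$.

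Suppose first that $\|\zeta\|\le m\|y\|$. Then $s:=\max(\|y\|,\|y+T\zeta\|)$ lies in $]\rho_{m+1},\rho_{m-1}]$, where only $\chi_{m-1},\chi_m,\chi_{m+1}$ can be nonzero. So adding $T\zeta$ to $y$ can change only the term $\chi_n(s)A_n(z_{i,n})$ of $h_s$. By (3) and (5),

$$\begin{aligned}h(y+T\zeta)-h(y)&\le(f(x+\eta)-f(x)-t)^++\alpha+K\varepsilon(s)\|\zeta\|\\&\le\varphi(p+\zeta)-\varphi(p)+\alpha+K\varepsilon(\|y\|+\|\zeta\|)\|\zeta\|.\end{aligned}$$

Suppose next that $\|\zeta\|>m\|y\|$. The components in the other branch are unchanged, so $h(y+T\zeta)\le K\|y\|$. Therefore

$$h(y+T\zeta)-h(y)\le2K\|y\|\le\varphi(p+\zeta)-\varphi(p)+(2K/m)\|\zeta\|.$$

Since $m\to\infty$ as $y\to0$, Lemma 2 applies and gives $(a,-\lambda)\in\partial\varphi(0)$. By Proposition 4 and Lemma 3(b), $a/\lambda\in\partial f(0)$. In view of (6), the proof is complete. ∎

**Theorem 6.** *Let $\partial$ be reliable, $X\in\mathcal X$, $f\in\mathcal L(X)$ and $\bar x\in X$. Then*

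(a) *$\partial_Lf(\bar x)\subset\partial f(\bar x)$;*

(b) *$\partial_Gf(\bar x)$ is contained in the weak\* closure of $\partial f(\bar x)$;*

(c) *$\partial_Gf(\bar x)\subset\partial f(\bar x)$ if $X$ is WCG.*

*Proof.* In each case we may subtract a linear form and assume that the given subgradient is $0$. Let $\kappa>0$ be a Lipschitz rate of $f$.

(a) Let $x_n^*$ be $\varepsilon_n$-subgradients at $x_n\to\bar x$, with $\varepsilon_n\to0$ and $x_n^*\to0$ weak*. Apply Theorem 5 with $q_n(\xi):=|\langle x_n^*,\xi\rangle|+\varepsilon_n\|\xi\|$, for which $q=0$.

(b) Fix a finite dimensional subspace $M$. Choose $x_n\to\bar x$ at which $0$ is a $(1/n)$-subgradient along $M$, and set

$$q_n(\xi):=\inf_{\eta\in M}\big[\kappa\|\xi-\eta\|+\|\eta\|/n\big].$$

Only vectors with $\|\eta\|\le n\kappa\|\xi\|$ matter in this infimum. Hence $x_n$ is a local minimizer of $f+q_n(\cdot-x_n)$. Theorem 5 gives an element of $\partial f(\bar x)$ that vanishes on $M$, and $M$ is arbitrary.

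(c) By [2], there are a reflexive space $Z$ and an operator $J:Z\to X$ with dense range and $\|J\|\le1$. Let $E_n\subset Z^*$ be the set of $(1/n)$-subgradients at $0$ of the functions $f(x+J\cdot)$, for $\|x-\bar x\|<1/n$. These sets are uniformly bounded.

We claim that $0$ lies in the weak closure of each $E_n$. Let $N\subset Z$ be finite dimensional and let $0<\varepsilon<1/(2n)$. For some $x\in B(\bar x,\varepsilon)$, the origin is a local minimizer of $f(x+J\cdot)+\varepsilon\|\cdot\|+\iota_N$. The fuzzy sum rule ([3], [10, Thm. 2.33]) gives a Fréchet subgradient of $f(x+J\cdot)$, at a point of norm less than $\varepsilon$, that belongs to $N^\perp+2\varepsilon B_{Z^*}$. It lies in $E_n$, which proves the claim.

By Kaplansky's theorem [4], $0$ is in the weak closure of a countable subset of each $E_n$. Bounded subsets of a separable reflexive space are weakly metrizable. So we can choose $z_n^*\in E_n$, associated with points $x_n$, such that $z_n^*\to0$ weakly; compare [1]. Set

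$$q_n(\xi):=\inf_{z\in Z}\big[\kappa\|\xi-Jz\|+\|z\|/n+|\langle z_n^*,z\rangle|\big].$$

As in (b), $x_n$ is a local minimizer of $f+q_n(\cdot-x_n)$. Moreover $q_n\le\kappa\|\cdot\|$ and $q_n\to0$ on $J(Z)$, so $q=0$. Theorem 5 applies. ∎

In finite dimensions, one function and one point decide whether a subdifferential is reliable.

**Proposition 7.** *If all members of $\mathcal X$ are finite dimensional, then $\partial$ is reliable if and only if $\partial(-|\cdot|)(0)\neq\varnothing$ on $\mathbb R$.*

*Proof.* Necessity follows from Proposition 4. For sufficiency, give $\mathbb R^2$ the maximum norm and let

$$h(y):=\min(-y_1,-y_2)=-\tfrac12(y_1+y_2)-\tfrac12|y_1-y_2|.$$

By (S3), $\partial h(0)$ contains some $(-\lambda_1,-\lambda_2)$ with $\lambda_1+\lambda_2=1$; say $\lambda_1>0$.

Let $f$ be Lipschitzian on $X\neq\{0\}$, with $f(0)=0$, and pick $x^*\in\partial_Lf(0)$. Adding a linear form, we may assume $x^*\neq0$. Since weak* and norm convergence agree, there are $x_n\to0$, $\varepsilon_n\to0$ and $\delta_n\downarrow0$ with

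$$\langle x^*,\eta\rangle\le f(x_n+\eta)-f(x_n)+\varepsilon_n\|\eta\|\qquad\text{for }\|\eta\|\le\delta_n.$$

Put $T(\eta,t):=(t-\langle x^*,\eta\rangle,0)$. For small $y\neq0$, let $n$ be the largest integer with $n\|y\|\le\delta_n$, and let $p:=(x_n,f(x_n))$. Treating $\|\zeta\|\le n\|y\|$ and $\|\zeta\|>n\|y\|$ separately, as in Step 4 above, we obtain

$$h(y+T\zeta)-h(y)\le\varphi(p+\zeta)-\varphi(p)+\max(\varepsilon_n,2/n)\|\zeta\|.$$

Also $h(T\zeta)\le0\le\varphi(\zeta)$, and $n\to\infty$ as $y\to0$. Lemma 2 gives $(\lambda_1x^*,-\lambda_1)\in\partial\varphi(0)$. So $x^*\in\partial f(0)$ by Lemma 3(b), and Proposition 4 applies. ∎

## 5. The least reliable subdifferential on Asplund spaces

Let $f\in\mathcal S(X)$ and $\bar x\in\operatorname{dom}f$. We write $x^*\in\partial_\flat f(\bar x)$ if $x^*$ is the weak* limit of a sequence of $\varepsilon_n$-subgradients $x_n^*$ at points $x_n\in\operatorname{dom}f$, where $\varepsilon_n\to0$, $x_n\to\bar x$, and

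$$f(x_n+\xi)\ge f(x_n)-K\|\xi\|\qquad\forall\xi\in\rho B_X\tag{7}$$

for some $K,\rho>0$ *independent of $n$*.

Condition (7) and lower semicontinuity imply $f(x_n)\to f(\bar x)$, so $\partial_\flat\subset\partial_L$. Equality holds for locally Lipschitzian functions and for indicator functions, since (7) is then automatic.

The two conditions at $x_n$ can be merged into one. We may assume $\varepsilon_n>0$. Choose $\delta_n\downarrow0$ such that the $\varepsilon_n$-subgradient inequality holds within distance $2\delta_n$ of $x_n$, and set

$$\psi_n(x):=-\langle x_n^*,x-x_n\rangle+\varepsilon_n\|x-x_n\|+2(K+\|x_n^*\|)(\|x-x_n\|-\delta_n)^+.\tag{8}$$

The $\psi_n$ have a common Lipschitz rate. For large $n$, the point $x_n$ minimizes $f+\psi_n$ on the fixed ball $\bar x+(\rho/2)B_X$.

**Lemma 8.** *Let $f\in\mathcal S(X)$, $\ell\in\mathcal L(X)$ and $x^*\in\partial_\flat(f+\ell)(\bar x)$. Then there is a Lipschitzian $h$ such that $x^*\in\partial_L(h+\ell)(\bar x)$, and $\partial h(\bar x)\subset\partial f(\bar x)$ for every subdifferential $\partial$ on $\mathcal S$.*

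*Proof.* We may assume that $\ell$ is Lipschitzian. By (8), $x_n$ minimizes $f+\ell+\psi_n$ on a fixed closed ball $U$ about $\bar x$. Let $c$ be a common Lipschitz rate of the functions $\ell+\psi_n$, and put

$$h(y):=\inf_{x\in U}\big[f(x)+(c+1)\|y-x\|\big].$$

Then $h$ is finite and Lipschitzian, $h(x_n)=f(x_n)$, and $x_n$ minimizes $h+\ell+\psi_n$. Thus $x^*\in\partial_L(h+\ell)(\bar x)$.

On $U$ we have $f\ge f(x_n)-c\|\cdot-x_n\|$, and in the limit $f\ge f(\bar x)-c\|\cdot-\bar x\|$. Hence $h(\bar x)=f(\bar x)$, and an $\alpha$-minimizer $x$ for $h(y)$ satisfies

$$\|x-\bar x\|\le2(c+1)\|y-\bar x\|+\alpha.$$

Apply (S5) to $f(x)+(c+1)\|w\|$ and $g(x,w):=x+w$, and then (S4)(a). ∎

**Theorem 9.** *Let $\mathcal F=\mathcal S$.*

(a) *For any class $\mathcal X$, every reliable subdifferential contains $\partial_\flat$.*

(b) *On the class of Asplund spaces, $\partial_\flat$ is a sundering subdifferential. A subdifferential on this class is reliable if and only if it contains $\partial_\flat$.*

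*Proof.* Assertion (a) follows from Lemma 8 with $\ell=0$ and Theorem 6(a). For (b), we first check the axioms.

*(S1), (S2) and (S4)(b).* The first two follow from the use of constant sequences and the inclusion $\partial_\flat\subset\partial_L$. Rule (S4)(b) concerns functions that are Lipschitzian near the reference point. It is therefore the maximum rule for $\partial_L$ [10, Thm. 3.46].

*(S5).* Let $y^*\in\partial_\flat h(\bar y)$, with data $y_n,y_n^*,\varepsilon_n,\delta_n,\psi_n$ as in (8). The hypothesis of (S5), with $\alpha_n:=\varepsilon_n\delta_n/n$, provides points $x_n\to\bar x$ along a subsequence. They are $\alpha_n$-minimizers of $f+\psi_n\circ g$ on a fixed closed ball $U$ about $\bar x$ on which $g$ is Lipschitzian.

Ekeland's principle gives $x_n'$, with $\|x_n'-x_n\|\le\delta_n/n$, that minimizes $f+\psi_n\circ g+\varepsilon_n\|\cdot-x_n'\|$ on $U$. So (7) holds at $x_n'$ for large $n$. Also $\|g(x_n')-y_n\|<\delta_n$ for large $n$. By circa-differentiability, $g'(\bar x)^\intercal y_n^*$ is then an $o(1)$-subgradient of $f$ at $x_n'$. Thus $g'(\bar x)^\intercal y^*\in\partial_\flat f(\bar x)$.

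*(S3).* Positive factors and circa-differentiable summands are handled directly by the definition. So let $f=h\circ g$ and $A:=g'(\bar x)$. By the Lyusternik–Graves theorem, $g$ is metrically regular around $\bar x$. Hence (S5) gives $A^\intercal\partial_\flat h(g(\bar x))\subset\partial_\flat f(\bar x)$.

Conversely, let $x^*\in\partial_\flat f(\bar x)$, with data $x_n,x_n^*$. Metric regularity transfers (7) to $h$ at $y_n:=g(x_n)$. It also gives $\gamma_n\to0$ such that, for each small $\xi$, some $\xi'$ satisfies $g(x_n+\xi')=y_n+A\xi$ and $\|\xi'-\xi\|\le\gamma_n\|\xi\|$. Therefore, with $\varepsilon_n'\to0$,

$$h(y_n+A\xi)-h(y_n)\ge\langle x_n^*,\xi\rangle-\varepsilon_n'\|\xi\|\qquad\text{for small }\xi.$$

Taking $\xi\in\ker A$ and using the Hahn–Banach theorem, we find $y_n^*$ with $\|x_n^*-A^\intercal y_n^*\|\le\varepsilon_n'$. Since $A$ is open, $y_n^*$ is an $o(1)$-subgradient of $h$ at $y_n$. Moreover $(y_n^*)$ has a weak* limit $y^*$, and $A^\intercal y^*=x^*$.

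*(S4)(a).* Let $c_i>0$ be the partial derivatives of $h$, and let $x^*\in\partial_\flat f(\bar x)$, with data $x_n,x_n^*,K$. Since $f(x_n)\to f(\bar x)$, lower semicontinuity, monotonicity and the positivity of the $c_i$ force $g_i(x_{n,i})\to g_i(\bar x_i)$.

Move only the $i$th variable, by $\xi$, and let $\Delta$ be the increment of $g_i$. If $c_i\Delta\ge\|\xi\|\sup_n\|x_n^*\|$, the lower estimates we need hold trivially. For the other $\xi$, lower semicontinuity gives $\Delta\to0$ as $n\to\infty$ and $\xi\to0$. The increment of $f$ is then $(c_i+o(1))\Delta$. So (7) yields $\Delta\ge-2K\|\xi\|/c_i$ on a fixed ball, for large $n$, and $\Delta=O(\|\xi\|)$. It follows that $x_{n,i}^*/c_i$ is an $o(1)$-subgradient of $g_i$ at $x_{n,i}$, and that $x_i^*/c_i\in\partial_\flat g_i(\bar x_i)$.

*(S6).* This follows from (S5) and (S4)(a), applied to the inequality $d_S(g(x)+w)\le f(x)+\|w\|$. Indeed, given $y_n$ and $\alpha_n$, choose $s_n\in S$ with $\|y_n-s_n\|\le d_S(y_n)+\alpha_n/2$. Take the points $x_n$ associated with $(s_n)$ and $(\alpha_n/2)$, and put $w_n:=y_n-s_n$.

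So $\partial_\flat$ is a subdifferential. Let $x^*\in\partial_\flat(f+\ell)(\bar x)$. Lemma 8 and the sum rule for $\partial_L$ on Asplund spaces [10, Thm. 2.33] give

$$x^*\in\partial_Lh(\bar x)+\partial_L\ell(\bar x)\subset\partial_\flat f(\bar x)+\partial_\flat\ell(\bar x).$$

Hence $\partial_\flat$ is sundering, and any subdifferential containing it is reliable. The converse is (a). ∎

By (a), the normal cones and coderivatives of a reliable subdifferential contain the limiting ones. On Asplund spaces, the limiting form of (ML) therefore implies the form given by any other reliable subdifferential, with the same multiplier.

## 6. An obstruction in $\ell_\infty$

**Theorem 10.** *Suppose $\mathcal X$ contains $\ell_\infty$ and all Asplund spaces, and let $\partial$ be reliable. Then there are an Asplund space $X$ and a concave Lipschitzian function $f$ on $X$ such that $\partial f(0)\not\subset\partial_Lf(0)$.*

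*Proof.* On $\ell_\infty$ let $h(y):=\inf_{n\ge1}(y_n+1/n)$. This function is concave and Lipschitzian, and $|h(y)|\le\|y\|$. An $\alpha$-minimizing index $n$ satisfies

$$1/n\le2\|y\|+\alpha.\tag{9}$$

Pick $u\in\partial h(0)$. By (9) and Lemma 3(a), $\langle u,w\rangle\le\limsup_nw_n$ for all $w$. So $A\mapsto\langle u,\mathbf 1_A\rangle$ is a finitely additive probability on $\mathbb N$ that vanishes on finite sets.

Every infinite subset of $\mathbb N$ contains an infinite null set. Indeed, it contains uncountably many infinite sets with pairwise finite intersections, and only countably many of these can have positive measure. Let $\mathcal A$ be a maximal family of infinite null sets with pairwise finite intersections. Then every infinite subset of $\mathbb N$ meets some $A\in\mathcal A$ in an infinite set.

Let $X\subset\ell_\infty$ be the closed span of $c_0$, $\mathbf 1$ and the $\mathbf 1_A$, $A\in\mathcal A$. It is the algebra of continuous functions on the scattered compact space classically associated with $\mathcal A$ [5]. The points of that space are the integers, the members of $\mathcal A$, and one point at infinity. Hence $X$ is Asplund [12]. Put $f:=h|_X$.

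We first show that $u|_X\in\partial f(0)$. Let $y\neq0$ and $0<\alpha\le\|y\|$. Choose an $\alpha$-minimizing index $n$, and let $x:=-(2\|y\|+1/n)e_n\in c_0$. Then $\|x\|\le5\|y\|$ by (9), and for $\xi\in X$,

$$f(x+\xi)-f(x)=\min\Big(\xi_n,\ \inf_{k\neq n}(\xi_k+1/k+2\|y\|)\Big)\ge h(y+\xi)-h(y)-\alpha.$$

For $y=0$ take $x=0$. Lemma 2, applied to the inclusion of $X$ in $\ell_\infty$, gives the assertion.

Now let $v$ be an $\varepsilon$-subgradient of $f$ at some $x$, with $\varepsilon<1$. We claim that the infimum defining $f(x)$ is attained. Otherwise, take a minimizing sequence of distinct indices $n_k$. For a fixed small $t>0$,

$$-t\langle v,e_{n_k}\rangle-\varepsilon t\le f(x-te_{n_k})-f(x)\le-t+o(1).$$

This is impossible, because $(e_{n_k})$ is weakly null.

So the infimum is attained at some $n$, and $1/n\le2\|x\|$. Since $f(x+\xi)\le f(x)+\xi_n$, the form $v$ is within $\varepsilon$ of the $n$th coordinate functional on $X$.

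It follows that each $x^*\in\partial_Lf(0)$ is the weak* limit of a sequence of coordinate functionals whose indices tend to infinity. Some $A\in\mathcal A$ contains infinitely many of these indices. Thus $\langle x^*,\mathbf 1_A\rangle=1$, whereas $\langle u,\mathbf 1_A\rangle=0$. Hence $u|_X\notin\partial_Lf(0)$. ∎

## 7. Some illustrations

*Example 1: $\partial_\flat$ is strictly smaller than $\partial_L$.* Define $f\in\mathcal S(\mathbb R)$ by $f(x):=x$ for $x\le0$, $f(x):=2^{-n}$ on $]4^{-n-1},4^{-n}]$ for $n\ge0$, and $f(x):=1$ for $x>1$. The horizontal pieces give $0\in\partial_Lf(0)$. Since $f(x)\ge\sqrt x$ on $]0,1]$, no positive sequence $x_n\to0$ satisfies (7). So $\partial_\flat f(0)=[1,\infty[$.

*Example 2: the role of* (S5). The moderate subdifferential $\partial_M$ of [9] satisfies the sum rule on locally Lipschitzian functions and is listed in [14, Prop. 3]. It does not contain $\partial_L$, as the function $x^2\sin(1/x)$ shows. By Theorem 6, it must violate Definition 1.

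This can be seen directly. Let $f(x,s):=|s-x^3|-|s|$, $g(x,s):=s$ and $h(s):=-|s|$. The hypothesis of (S5) holds with $x=s^{1/3}$. But $|f(x,s)|\le|x|^3$, so $\partial_Mf(0,0)=\{0\}$, whereas $\partial_Mh(0)=[-1,1]$.

*Example 3: a reliable subdifferential need not be sundering.* For locally Lipschitzian $f$ on Asplund spaces, let $\partial f(x)$ be the union of $\partial_Lf(x)$ and all segments joining a point of $\partial_Lf(x)$ to a point of $\partial_Ff(x)$. The axioms hold for $\partial_L$ and $\partial_F$ [13], [14], and they pass to these segments. In (S4)(b), one averages the weights $r^*$ and normalizes the last component. By Proposition 4, $\partial$ is reliable.

Let $k(y,z):=|y|+|z|+\min(|y|,|z|)$. Then $0\in\partial_Fk(0)$ and

$$\partial_Lk(0)=[-1,1]^2\cup(\{\pm1\}\times[-2,2])\cup([-2,2]\times\{\pm1\}).$$

So $(3/4,3/2)\in\partial k(0)\setminus\partial_Lk(0)$. On $\mathbb R^3$ put $f:=k(y,z)-|x|$ and $\ell:=|x|$. Since $\partial_Ff(0)$ is empty, $\partial f(0)=\{\pm1\}\times\partial_Lk(0)$. Thus $(0,3/4,3/2)$ belongs to $\partial(f+\ell)(0)$ but not to $\partial f(0)+\partial\ell(0)$.

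## 8. Synopsis

The diagram collects the characterizations of reliability. Each arrow carries the numbers of the statements that justify it.

$$\begin{array}{rcll}
\partial\text{ is reliable}&\overset{4}{\Longleftrightarrow}&\partial\text{ has nonempty values on }\mathcal L&\\
&\overset{4}{\Longleftrightarrow}&\text{(EB) implies (ML)}&(\mathcal F=\mathcal S)\\
&\overset{4,\,6}{\Longleftrightarrow}&\partial_G\subset\mathrm{w}^*\mathrm{cl}\,\partial\text{ on }\mathcal L&\\
&\overset{4,\,6}{\Longleftrightarrow}&\partial_G\subset\partial\text{ on }\mathcal L&(\text{WCG spaces})\\
&\overset{9}{\Longleftrightarrow}&\partial_\flat\subset\partial&(\text{Asplund spaces},\ \mathcal F=\mathcal S)\\
&\overset{7}{\Longleftrightarrow}&\partial(-|\cdot|)(0)\neq\varnothing&(\text{finite dimensional spaces})
\end{array}$$

We have not decided whether the weak* closure can be removed from the third line when $\mathcal X$ is the class of all Banach spaces.
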